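# Calibrating Adaptive Pulsation Searches with Continuously Weighted Photons

Claude

*Autonomous unpublished manuscript*

## Abstract

The significance and sensitivity of a pulsation search are usually computed by treating Fourier powers as independent $\chi^2$ variables. For photon data this cannot be exact, since a blind search forms far more powers than there are photons. We prove that the idealization nevertheless gives both error rates of a large class of searches with vanishing relative error. We consider Poisson photons with effective number $N$, probability weights with a continuous component, and integer frequencies. A search may scan $\exp(N^{c\delta})$ frequencies with arbitrary tests on small, sparsely overlapping groups of powers and keep a short list of candidates. It may then read $N^{1-\delta}$ powers, each chosen in the light of the earlier ones, and apply any decision rule. Here $0<\delta<1$, and $c>0$ is an absolute constant. The result holds for probabilities down to $\exp(-N^{c\delta})$, in pure noise and for a faint pulsar with few harmonics. For a fixed instrument, the exponent $1$ in the number of powers read is optimal. If Fourier phases are also used, the idealization fails beyond order $\sqrt N$ frequencies.

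## 1. Introduction

Faint $\gamma$-ray pulsars are found through the Fourier powers of photon arrival times. The $H$-test (de Jager et al. 1989) sums these powers over a number of harmonics chosen from the data. Following Bickel et al. (2008), Kerr (2011, hereafter K11) weighted each photon by its probability of coming from the source, which lowered the simulated flux threshold by a factor of 1.5–2. Blind searches use weighted powers at a very large number of frequencies and follow up the best candidates in stages (e.g., Pletsch & Clark 2014).

Such procedures are normally calibrated with independent $\chi^2_2$ powers. This assumption underlies both the null distribution of $H$ derived in K11 and the simulations of de Jager & Büsching (2010). K11 noted two dangers. The Fourier coefficients of a small sample are algebraically dependent, and choices made by looking at a statistic spoil its calibration. A blind search meets both. Its periodogram is a function of comparatively few numbers, and it uses that periodogram to decide where to look next. A sufficiently elaborate search might therefore find the dependence and report it as a signal.

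Earlier results concern particular statistics or frequencies fixed in advance. Bruel (2019) calibrated the weighted $H$-test for small samples by simulation. Fang et al. (2021) bound the relative tail error of quadratic forms in fixed dimension. Davis & Mikosch (1999) treat the largest periodogram ordinates of an independent time series. Björklund (2026) obtains joint limits at finitely many frequencies for a class of stationary random measures. Johansson & Lambert (2020) prove normal approximation in total variation for nearly $\sqrt n$ Fourier coefficients of the eigenvalues of a random $n\times n$ unitary matrix.

Here we calibrate the whole search, including its adaptive choices. The result does not follow from a normal approximation to the Fourier coefficients, which is false in the upper part of our range.

Section 2 defines the data and the searches, and Section 3 states the theorem. Section 4 applies it to the two kinds of error and establishes its limits. The proof is in the Appendix.

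## 2. Searches for Periodicity

### 2.1. Weighted Powers

A photon has a phase $\phi\in[0,1)$ and a weight $w\in(0,1]$. The phase comes from an ephemeris or, in a blind search, is the arrival time in units of the observing span. The weight is the source probability divided by a common scale $\eta$. For a light curve $f$ of unit mean, the photons form a Poisson process with intensity
$$d\pi=[1+w\,g(\phi)]\,d\phi\,\mu(dw),\qquad g=\eta(f-1),$$
where $\mu$ is a finite measure. The effective number of photons is $N=\int w^2\,d\mu$.

Probability weights vary continuously with photon energy and position. We assume that for some $\kappa\in(0,1]$,
$$\mu(dw)\ge\kappa N\,dw\quad\text{on an interval of length }\kappa. \tag{1}$$
Increasing the exposure multiplies $\mu$ by a constant and leaves $\kappa$ unchanged.

The powers, normalized as in K11, are
$$R_k=\frac{2\left|\sum_i w_ie^{2\pi ik\phi_i}\right|^2}{\sum_iw_i^2},\qquad 1\le k\le M.$$
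They are zero if there are no photons. We suppose that $g=\sum_{k\in\pm\Omega}g_ke^{2\pi ik\phi}$ for a set $\Omega\subset\{1,\dots,M\}$, which is empty in the null case. Put $\lambda_k=2N|g_k|^2$ for $k\in\Omega$, put $\lambda_k=0$ otherwise, and let $\Lambda=\sum_k\lambda_k$.

In the *nominal model*, the $R_k$ are independent $\chi^2_2$ variables with noncentralities $\lambda_k$.

### 2.2. Scan and Follow-up

A *search* has two stages.

1. **Scan.** There is a fixed family of trials. Each trial is a condition on a nonempty set of at most $h$ powers, and each frequency belongs to at most $h$ trials. The scan returns the list of trials that *fire*, i.e., whose conditions hold. We write $L$ for the nominal expected length of this list.
2. **Follow-up.** At most $m\ge1$ powers are read, one at a time. Each frequency may depend on the list and on all values already read. A decision is then made from the list and those values.

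All conditions and rules are arbitrary Borel functions. The scan may be omitted, in which case $h=1$ and $L=0$. An *outcome* is any event decided by the search, such as claiming a detection.

## 3. Calculating the Probability of an Outcome

**Theorem.** *There is an absolute constant $C$ with the following property. Assume the model of Section 2.1, including Eq. (1), with $N\ge1$. Let an outcome of a search have nominal probability $\alpha>0$ and true probability $p$. Put*
$$\Theta=\kappa^{-1}+h+L+|\Omega|+\Lambda+\log(NM/\alpha).$$
*If $\Theta^C\sqrt{m/N}\le1$, then*
$$\left|\frac p\alpha-1\right|\le\Theta^C\sqrt{\frac mN}. \tag{2}$$

In particular, fix $\kappa$ and $\delta\in(0,1)$, and let $c=1/(4C)$. Suppose that $m\le N^{1-\delta}$ and that $h$, $L$, $|\Omega|$, $\Lambda$, $\log M$ and $\log(1/\alpha)$ are at most $N^{c\delta}$. Then $p/\alpha=1+O(N^{-\delta/4})$, uniformly over searches. If those six quantities are $O(\log N)$, the relative error tends to zero for all $m\le N/(\log N)^{2C+1}$.

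## 4. Performance in Pulsation Searches

### 4.1. Type I Error

Take $\Omega=\emptyset$. Within the range of the theorem, the false-alarm probability of a search can be found by running the same search on independent $\chi^2_2$ numbers. Tuning the choice of frequencies still costs trials, but the cost is the nominal one.

With no scan, this covers $Z^2_m$, $H_m$, and any test that selects nonconsecutive harmonics from the data. For a blind harmonic search, let trial $j$ apply a threshold to a statistic of $R_j,R_{2j},\dots,R_{hj}$. Each frequency belongs to at most $h$ such trials. Eq. (2) then gives the global false-alarm probability, including the overlap between trials and any later vetoes based on the powers read.

### 4.2. Type II Error and Sensitivity

The outcome may also be a missed detection. A pulsar with a fixed number of harmonics reaches the threshold of a blind search at $\Lambda$ of order $\log M$. The theorem covers this regime whenever $\log M$ is at most a sufficiently small power of $N/m$. The nominal detection probabilities used to define a flux threshold are then asymptotically correct, as are small probabilities of a miss.

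### 4.3. Limits of the Calibration

Both examples below are in the null case, with $\mu/N$ fixed and $N\to\infty$.

#### 4.3.1. The Number of Powers

Let $\bar n$ be the expected photon count, which is proportional to $N$, and read the first $m>4\bar n$ powers. For $n$ photons they are a smooth function of $2n$ variables. They therefore lie in a fixed set of Lebesgue measure zero whenever $n<m/2$. By Markov's inequality this has probability at least $1/2$.

Enlarging that set gives an outcome with $\alpha=0.1$ and $p\ge1/2$. The range of $m$ in the theorem is thus optimal up to a power of $\log N$.

#### 4.3.2. Searches That Use Fourier Phases

Let $a_k=N^{-1/2}\sum_iw_ie^{2\pi ik\phi_i}$. For $2\le m\le N$, put
$$b=\sum_{j,k\ge1,\ j+k\le m}a_ja_k\overline{a_{j+k}}.$$
These are the triple products of crystallography (Cochran 1955). A joint cumulant of $s$ coefficients equals $N^{-s/2}\int w^s\,d\mu$ if their signed frequencies sum to zero, and vanishes otherwise. Hence $\mathbb Eb$ is of order $m^2/\sqrt N$.

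In the cumulant expansion of the variance, three pairs contribute $O(m^2)$. Two mixed triples, or a pair and a quadruple, contribute $O(m^3/N)$. A single block contributes $O(m^4/N^2)$. The variance is therefore $O(m^2)$.

For independent circular Gaussian coefficients, $b$ has mean zero and variance $O(m^2)$. If $m/\sqrt N\to\infty$, a threshold on $|b|$ thus has Gaussian probability tending to $0$ and true probability tending to $1$. Normalizing by $\sum w_i^2$ does not change this, since $\sum w_i^2/N\to1$ in probability.

## 5. Discussion

The last example shows what the proof must overcome. The leading departure from normality has size $m/\sqrt N$, which may be large. It depends on the Fourier phases, however, and a search based on powers averages over them. We perform this average to high order before estimating anything.

The weights have a separate role. Their continuous variation supplies a hidden Gaussian component of the data. By the restricted isometry property (Candès & Tao 2006; Rudelson & Vershynin 2008), this component is nondegenerate on all sets of $m$ frequencies simultaneously, so an adaptive search cannot avoid it.

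Several other tools are borrowed. Martingale bounds for decision trees appear in Girish et al. (2021), and Raz & Tal (2019) compared distributions using derivative bounds for restricted algorithms. Our expansion combines cumulant identities of the kind used by Barbour (1986) with the averaging method of classical mechanics. The leaders of Section A.6 are a form of declumping (Arratia et al. 1989).

The constant $C$ is large and has not been evaluated, so Eq. (2) does not replace simulation at present sample sizes. We have not treated oversampled frequencies, spin-down trials, or weights fitted to the same data. Equal weights violate Eq. (1), although the null result applies if they are replaced by independent uniform draws from $[1-\kappa,1]$.

## 6. Conclusion

For continuously weighted photons, independent $\chi^2$ powers give the Type I and Type II errors of the searches in Section 2.2 to the relative accuracy of Eq. (2). The scan may involve far more frequencies than photons, and the follow-up may adaptively read nearly as many powers as there are effective photons.

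## Appendix. Proof of the Theorem

### A.1. Notation

Since $\Theta\ge2$, we may increase it to an integer exceeding a large absolute constant. This only changes the exponent in the theorem. Put
$$r=\Theta^{10},\qquad \bar m=m+3r,\qquad\rho=N/\bar m.$$
Below, $C$ denotes absolute constants that may change from line to line. We may assume $\rho\ge r^{C_0}$, where $C_0$ is chosen after all of them. Then $N,M\le e^\Theta$ and $\sup|g|\le1/2$. It suffices to prove $|p-\alpha|\le r^C\rho^{-1/2}\alpha$.

A vector in $\mathbb R^{1+2M}$ has a coordinate $0$ and one plane for each frequency. To a photon we assign
$$z=N^{-1/2}\left(w^2,\ \big(\sqrt2\,w\cos2\pi k\phi,\ \sqrt2\,w\sin2\pi k\phi\big)_{k\le M}\right).$$
Let $X$ be the sum of these vectors and let $S=X-\mathbb EX$. The mean $\mathbb EX$ equals $\sqrt N$ in coordinate $0$ and has squared length $\lambda_k$ in plane $k$. We have $R_k=\sqrt N|X_k|^2/X_0$, which we define to be zero when $X_0\le0$. A function of the powers is thus a function of $S$ that is invariant under rotation of each plane $k\notin\Omega$.

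Let $G$ be centered Gaussian with independent coordinates. Its variance is $1$ in the planes and $N^{-1}\int w^4d\mu\in[1/r,1]$ in coordinate $0$. With $\sigma=e^{-3r}$ and $0\le t\le1$, put
$$S^{(t)}=tS+\sqrt{1+\sigma^2-t^2}\,G.$$
For a bounded function $F$ and a polynomial $P$, define
$$\Phi_t(y)=\mathbb EF(S^{(t)}+y),\qquad\ell_t(P)=P(\partial)\Phi_t(0),\qquad\mathbb E_0F=\Phi_0(0).$$

A *tree* is a Borel function with values in $[0,1]$ that is evaluated by reading coordinate $0$ and then at most $m+r$ planes adaptively. Translates and dilates of trees are trees. We may assume that the number of planes read is fixed and that none is read twice.

For homogeneous $P$, restrict its symmetric coefficient tensor to coordinate $0$ and at most $\bar m$ planes. Let $\|P\|$ be the largest Euclidean norm of such a restriction. Symmetrization is a contraction, so any coefficient tensor of $P$ gives an upper bound for $\|P\|$. In particular, $\|PP'\|\le\|P\|\|P'\|$.

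### A.2. Gaussian Forms on Adaptively Chosen Frequencies

**Lemma 1.** *Let $Y^1,\dots,Y^d$, with $d\le3r$, be independent centered Gaussian vectors in $\mathbb R^{2M}$. Suppose their covariance blocks satisfy $\Gamma^i_K\ge r^{-15}I$ for every set $K$ of at most $\bar m$ frequencies. A rule selects such a set sequentially, observing all $d$ vectors at each selected frequency. Let $\xi^i=(\Gamma^i_K)^{-1}Y^i_K$, extended by zero. If a $d$-linear form $a$ has Euclidean norm at most $1$ on every possible $K$, then*
$$\mathbb P\left(|a(\xi^1,\dots,\xi^d)|>r^{Cd}\right)\le e^{-r^{10}}.$$

*Proof.* We treat real and imaginary parts separately. Reveal the selected real coordinates one at a time, in at most $e^r$ steps. If step $s$ concerns $Y^i$, its standardized innovation is $x_s=\langle b_s,Y^i\rangle$. The vector $b_s$ is predictable, and $x_s$ is conditionally standard normal. Summing over the steps that concern $Y^i$, Gram–Schmidt orthogonalization gives
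$$\xi^i=\sum_s b_sx_s,\qquad\sum_sb_sb_s^{\mathsf T}=(\Gamma^i_K)^{-1}\le r^{15}I. \tag{A1}$$

For $J\subset\{1,\dots,d\}$, insert the partial sums for $\xi^i$ in the slots $i\in J$ of $a$. Insert fixed basis vectors, indexed by $j$, in the other slots. Call the resulting process $A^{J,j}$. At a step concerning $i\in J$, its increment is $c_sx_s$, where
$$c_s=\sum_l b_s(l)\,A_{s-1}^{J\setminus\{i\},(j,l)}.$$
At other steps put $c_s=0$.

For a dyadic interval $I$ of steps, let $\Delta_I$ be the increment and let $V_I=\sum_{s\in I}c_s^2$. We have $\mathbb E\exp(\theta\Delta_I-\theta^2V_I/2)\le1$. Integrate over $\theta\sim\mathcal N(0,1/\delta)$, as in de la Peña et al. (2004). Markov's inequality gives
$$\Delta_I^2\le(V_I+\delta)\,[2y+\log(1+V_I/\delta)]$$
except with probability $e^{-y}$.

Take $y=r^{11}$ and $\delta=e^{-r^3}$. There are at most $e^{r^2}$ triples $(J,j,I)$. Outside an event of probability $\frac12e^{-r^{10}}$, all these inequalities hold and all $|x_s|\le r^6$. For $j$ within $K$, we then have $V_I\le e^{Cr^2}$, so the bracket is at most $3r^{11}$.

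Write $[A]=A_0^2+\sum_I\Delta_I^2$. Each step lies in $O(r)$ dyadic intervals. For $J\ne\emptyset$ and $j$ within $K$, it follows that
$$[A^{J,j}]\le r^C\sum_sc_s^2+e^{-r^3/2}.$$
Each value of a process is its initial value plus $O(r)$ dyadic increments. The Cauchy–Schwarz inequality and Eq. (A1) therefore give, along every path,
$$\sum_sc_s^2\le r^C\sum_{i\in J}\ \sum_{l\text{ within }K}[A^{J\setminus\{i\},(j,l)}].$$
Let $E_n$ be the sum of $[A^{J,j}]$ over $|J|=n$ and $j$ within $K$. Then $E_0\le1$ and $E_n\le r^CE_{n-1}+1$. Finally, $a(\xi^1,\dots,\xi^d)^2\le CrE_d$. ∎

By conditioning, the rule may also depend on independent variables.

### A.3. Smoothing by the Weights

We use the following form of the restricted isometry theorem (Foucart & Rauhut 2013, Theorem 12.32). Let $\phi_1,\dots,\phi_n$ be independent and uniform, with $n\ge Cs[\log^4(2nM)+y]$. With probability at least $1-e^{-y}$, every trigonometric polynomial $v$ with at most $s$ terms and frequencies in $[-M,M]$ satisfies
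$$\frac1n\sum_{a=1}^n|v(\phi_a)|^2\ge\frac12\int_0^1|v|^2. \tag{A2}$$

**Lemma 2.** *If $F$ is a tree and $P$ is homogeneous of degree $d\le3r$, then*
$$\sup_{t,y}|P(\partial)\Phi_t(y)|\le r^{Cd}\|P\|,\qquad|\Phi_1(0)-\mathbb EF(S)|\le e^{-2r}.$$

*Proof.* Assume $d\ge1$ and $\|P\|=1$. Let $a$ be the symmetric tensor of $P$.

*Extracting Gaussian weights.* Let $w_0$ be the center of the interval in Eq. (1). Put $\tau=\kappa/r^3$ and $n_0=\kappa\tau N/(6r)\ge Nr^{-6}$. The photon process contains $3r$ independent Poisson groups with uniform phases, each with weight intensity $n_0\mathcal N(w_0,\tau^2)$ restricted to that interval. Removing the restriction changes the process with probability at most $2Ne^{-r^6/8}$.

Condition on the other photons and on the count, phases, and mean weight of each group. Call this conditioning *good* if every count $n_i$ lies in $[n_0/2,2n_0]$ and every group satisfies Eq. (A2) with $s=2\bar m+1$. Taking $y=r^4$, we see that the law of $S$ differs from a mixture of good conditional laws by a signed measure of total mass at most $e^{-r^3}$.

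Under a good law, the weights in group $i$ equal their mean plus $\tau\gamma^i$. Here $\gamma^i$ is standard Gaussian on the hyperplane of zero sum. Up to constants, this group adds $\tau^2v^i/\sqrt N$ to coordinate $0$, where $v^i=|\gamma^i|^2$. It adds a centered Gaussian vector $Y^i$ to the planes. Since Eq. (A2) allows a constant term,
$$\Gamma_K^i\ge\frac{\tau^2n_i}{2N}I\ge r^{-15}I\qquad(|K|\le\bar m).$$

*Integration by parts.* For fixed $K$, put
$$\zeta^i=v^i-\langle Y^i_K,(\Gamma^i_K)^{-1}Y^i_K\rangle,\qquad D_i=n_i-1-2|K|\ge n_i/2.$$
The density of $(v^i,Y^i_K)$ is the Gaussian density of $Y^i_K$ times the $\chi^2_{D_i}$ density at $\zeta^i$. It is proportional to $e^{-v^i/2}(\zeta^i)_+^{D_i/2-1}$. In the coordinates of $S$, its negative logarithmic gradient is
$$\Xi^i=\left(\frac{\sqrt N}{\tau^2}\,\frac{\zeta^i-D_i+2}{2\zeta^i},\ \ \frac{D_i-2}{\zeta^i}\,\xi^i\right).$$
Write $F=\sum_KF\,1\{K\text{ is the set read}\}$. Each term depends only on coordinate $0$ and the planes in $K$. Placing one derivative on each of $d$ groups gives
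$$P(\partial_y)\,\mathbb EF(S+y)=\mathbb E\left[F(S+y)\,a(\Xi^1,\dots,\Xi^d)\right], \tag{A3}$$
where $K$ is now the set read by the shifted tree.

*Bounding the form.* The selection of $K$ depends on $v=(v^i)$. Nevertheless, the joint density of $v$ and the observations factors into two parts. The first is the law of the observations when $v$ is frozen and the $Y^i$ are unconditioned Gaussians. The second is the product of the $\chi^2_{D_i}$ densities at $\zeta^i$.

These densities are at most $1$, and are at most $e^{-r^6/C}$ where $|\zeta^i-D_i|>r^3\sqrt{D_i}$. The box $0\le v^i\le2n_i$ has volume at most $e^{r^2}$, and its complement has probability at most $e^{-r^6}$. For each frozen $v$, apply Lemma 1 to the $2^d$ forms obtained by fixing some slots of $a$ at coordinate $0$. Integrating over the box shows that $|a(\Xi^1,\dots,\Xi^d)|\le r^{Cd}$ except with probability $e^{-r^5}$.

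To handle the exceptional event, note that $|\xi^i|^2\le r^{15}v^i$. For $x\le1$, we also have
$$\mathbb P\left(\min_K\zeta^i\le x\right)\le M^{\bar m}(ex/D_i)^{D_i/2}\le x^{D_i/2}.$$
Thus $\mathbb E\max_K|\Xi^i|^2\le e^r$. By independence of the groups, the form has $L^2$ norm at most $e^{Cr^2}$. The Cauchy–Schwarz inequality now bounds Eq. (A3) by $r^{Cd}$.

*Completion.* For $t\ge1/2$, condition on $G$ and use this bound on the good laws. For the remaining signed measure, differentiate the added Gaussian instead. Its contribution is at most $e^{-r^3}(Mr^C/\sigma)^d\le1$.

For $t<1/2$, split the added Gaussian into $d$ independent equal parts and place one derivative on each. Lemma 1 applies after conditioning on their coordinates $0$. Gaussian moments control those coordinates and the exceptional event.

Finally, under a good law the case $d=1$ gives $|\mathbb EF(S+\sigma G)-\mathbb EF(S)|\le r^C\sigma\,\mathbb E|G|$. This proves the second assertion. ∎

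### A.4. Averaging over Fourier Phases

Introduce complex coordinates by
$$\langle u,z\rangle=N^{-1/2}\Big(w^2u_0+w\sum_{0<|k|\le M}u_ke^{2\pi ik\phi}\Big).$$
This change is unitary in each plane and preserves our norms. Let $\Gamma_0(u)=\frac12\mathbb E\langle u,G\rangle^2$, and define
$$\Psi_2=\tfrac12\int\langle u,z\rangle^2d\pi-\Gamma_0,\qquad\Psi_s=\frac1{s!}\int\langle u,z\rangle^sd\pi\quad(s\ge3).$$
Put $\Psi=\sum_{s=2}^r\Psi_s$ and $Q=\sum_{s=2}^rs\Psi_s$. The tensor $c(l_1,\dots,l_s)$ of $\Psi_s$ satisfies
$$|c(l)|\le\begin{cases}N^{1-s/2},&\sum l_i=0,\ s\ge3,\\ rN^{(1-s)/2},&\sum l_i\in\pm\Omega,\end{cases} \tag{A4}$$
and vanishes otherwise.

The *charge* of a monomial $u_j=u_{j_1}\cdots u_{j_d}$ is the vector $\nu(j)$ indexed by positive $k\notin\Omega$. Its component $\nu_k(j)$ is the number of occurrences of $k$ minus that of $-k$. A monomial of charge zero is *neutral*, and $\Pi$ denotes projection onto neutral monomials. Define
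$$D_ku_j=\nu_k(j)u_j,\qquad A_ku_j=\frac{\nu_k(j)}{|\nu(j)|^2}u_j,\qquad T_sP=-\sum_k(D_k\Psi_s)\,A_kP,$$
with $A_k=0$ on neutral monomials. Up to a factor $i$, the derivation $D_k$ generates rotation of plane $k$. Also, $\sum_kD_kA_k=1-\Pi$ and $\|A_kP\|\le\|P\|$.

**Lemma 3.** *There is $\varepsilon=r^C\rho^{-1/6}$ such that, with $\varepsilon_s=\varepsilon^{\max(s,3)}$,*
$$\|\Psi_s\|\le\bar m^{1/2}\varepsilon_s,\quad\|\Pi\Psi_s\|\le\varepsilon_s,\quad\|T_sP\|\le\varepsilon_s\|P\|,\quad\|\Pi T_sP\|\le\bar m^{-1/2}\varepsilon_s\|P\|$$
*for $2\le s\le r$ and homogeneous $P$ of degree at most $r$.*

*Proof.* Restrict to at most $\bar m$ planes, so that an index takes at most $n=3\bar m$ values. If $a$ is the tensor of $P$, a tensor for $T_sP$ is
$$-a(j)c(l)\,\frac{\langle\nu(j),\nu(l)\rangle}{|\nu(j)|^2},\qquad\nu(j)\ne0.$$
The fraction has modulus at most $s$. For fixed $j$, the numbers of admissible $l$ are bounded as follows, up to a factor $r^C$.

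| Condition on $l$ | $\sum l_i=0,\ s\ge3$ | $\sum l_i\in\pm\Omega$ |
|---|---|---|
| none | $n^{s-1}$ | $n^{s-1}$ |
| $\nu(l)=0$ | $n^{s-2}$ | $n^{s-1}$ |
| $\langle\nu(j),\nu(l)\rangle\ne0$ | $n^{s-2}$ | $n^{s-2}$ |
| $\nu(l)=-\nu(j)$ | $n^{s-3}$ | $n^{s-2}$ |

The condition on the sum removes one free index throughout. In the last two rows, another index must occur in $j$, up to sign. A neutral $l$ with $s\ge3$ either has an entry in $\Omega_0=\{0\}\cup\pm\Omega$ or contains two pairs $(k,-k)$. This gives the second row.

For the bound $n^{s-3}$, remove from $l$ all pairs $(k,-k)$ with $k\notin\Omega_0$. The remaining entries lie in $\Omega_0$ or occur in $j$ up to sign. At least one is outside $\Omega_0$, and they sum to zero. There must therefore be at least three, each with only $O(r)$ possible values.

Multiply these counts by the squares of the bounds in Eq. (A4). The result follows from $s-2\ge s/3$ for $s\ge3$ and $s-1\ge\max(s,3)/3$ for $s\ge2$. ∎

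The factor $\bar m^{-1/2}$ in the last estimate will cancel the factor $\bar m^{1/2}$ in the first.

**Lemma 4.** *There are homogeneous polynomials $\mathcal E_d$ of degree $d$, with $\mathcal E_0=1$ and $\|\mathcal E_d\|\le C^d\varepsilon_d$ for $d\ge1$, such that every tree $F$ that is a function of the powers satisfies*
$$\Big|\mathbb EF(S)-\sum_{d=0}^r\ell_0(\mathcal E_d)\Big|\le e^{-r}.$$

*Proof.* Write $P^t(u)=P(tu)$. We first show that for homogeneous $P$ of degree at most $r$,
$$\left|t\,\partial_t\ell_t(P)-\ell_t(PQ^t)\right|\le te^{-5r}\|P\|,\qquad\left|\ell_t\big(D_kP+P\,D_k\Psi^t\big)\right|\le te^{-5r}\|P\|. \tag{A5}$$

The Laplace transform of $S^{(t)}$ is
$$\psi_t(u)=\exp\Big\{(1+\sigma^2-t^2)\Gamma_0(u)+\int\big(e^{t\langle u,z\rangle}-1-t\langle u,z\rangle\big)\,d\pi\Big\}.$$
The number $\ell_t(P)$ is the integral of $F$ against the measure with transform $P\psi_t$. By rotation invariance, the integral against the measure with transform $D_k(P\psi_t)$ is zero.

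Applying $t\partial_t$ or $D_k$ to the integral in $\log\psi_t$ gives $\int t\,b_z(u)(e^{t\langle u,z\rangle}-1)\,d\pi$. Here $b_z$ is $\langle u,z\rangle$ or $D_k\langle u,z\rangle$, respectively, and has norm at most $w\sqrt{3/\rho}$.

Multiplication by $e^{t\langle u,z\rangle}$ translates a measure by $tz$. Expand this translation by Taylor's formula through order $r-1$. Together with the Gaussian term, for which $D_k\Gamma_0=0$, this gives the terms of Eq. (A5). By Lemma 2 and $\int w^{r+1}d\pi\le N$, the remainder is at most $tN(r^C/\rho)^{r/2}\|P\|$. This proves Eq. (A5).

Let brackets denote truncation to degree at most $r$. Put $T=\sum_{s=2}^rT_s$ and $B=[\sum_{i\ge0}T^iQ]$, so that $B=[Q+TB]$. An integer $d$ has at most $2^d$ compositions. Lemma 3 therefore bounds the homogeneous parts by
$$\|B_d\|\le\bar m^{1/2}C^d\varepsilon_d,\qquad\|\Pi B_d\|\le C^d\varepsilon_d.$$
Modulo terms of degree above $r$,
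$$Q-\Pi B=\sum_k(D_k+D_k\Psi)A_kB, \tag{A6}$$
where $D_k\Psi$ acts by multiplication.

Define
$$\mathcal L=\sum_{d=2}^r\frac{\Pi B_d}{d},\qquad\mathcal E(t)=[\exp(\mathcal L-\mathcal L^t)].$$
The polynomial $\mathcal E(t)$ is neutral, so multiplication by it commutes with every $D_k$. Its part of degree $d\ge1$ has norm at most $C^d\varepsilon_d$. Moreover, $t\partial_t\mathcal E(t)=-[(\Pi B)^t\mathcal E(t)]$. By Eq. (A6), the polynomial
$$t\partial_t\mathcal E(t)+\mathcal E(t)Q^t-\sum_k(D_k+D_k\Psi^t)\big[\mathcal E(t)(A_kB)^t\big]$$
has only degrees $r<d\le2r$. Its part of degree $d$ has norm at most $tM\bar m(C\varepsilon)^d$.

Apply $\ell_t$ to this polynomial. Lemma 2 and Eq. (A5) give
$$\left|\frac d{dt}\ell_t(\mathcal E(t))\right|\le e^{-2r}.$$
Since $\mathcal E(1)=1$, integration over $t$ and the second assertion of Lemma 2 prove the result. The $\mathcal E_d$ are the homogeneous parts of $\mathcal E(0)$. ∎

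### A.5. Searches in Gaussian Noise

Call a Gaussian law on the planes *nearly nominal* if its mean is $(1+\delta_1)$ times that of $X$ and its covariance is $(1+\delta_2)I$, with $|\delta_1|,|\delta_2|\le r^3/\sqrt N$. At $t=0$, given $G_0$ with $|G_0|\le r^2$, the powers are the squared lengths of nearly nominal Gaussians.

On at most $h$ planes, the density ratio to the nominal law is at most $2$ wherever all coordinates are bounded by $r$. The complement has probability at most $e^{-r}$. There are at most $hM$ trials, so the expected list length under a nearly nominal law is at most $2L+1$.

We also use an elementary count. A trial overlaps at most $h^2$ trials, itself included. Any family of more than $qh^2$ trials therefore contains $q+1$ with disjoint frequency sets. If events attached to disjoint trials are independent and their probabilities sum to at most $L'$, then
$$\mathbb E\,\#\{\text{sets of }q\text{ disjoint trials whose events all occur}\}\le L'^q/q!. \tag{A7}$$

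**Lemma 5.** *Let $F$ indicate an outcome of a search with at most $m+r$ reads, using either the given scan or no scan. For homogeneous $P$ of degree $1\le d\le r$,*
$$|\ell_0(P)|\le r^{Cd}\|P\|\,(\mathbb E_0F+e^{-r}). \tag{A8}$$
*For the outcome in the theorem, $|\mathbb E_0F-\alpha|\le r^C\rho^{-1/2}\alpha$.*

*Proof.* Take $\|P\|=1$, with tensor $a$. We first prove the analogue of Eq. (A8) for a nearly nominal law on the planes.

Split the centered Gaussian into $d$ independent equal parts $Y^i$, and put $\xi^i=dY^i/(1+\delta_2)$. The derivative to be bounded is $\mathbb E[F\,a(\xi^1,\dots,\xi^d)]$. The sum of the absolute values of all terms in this form has $L^2$ norm at most $e^{Cr^2}$.

Write
$$F=\sum_{\mathcal A}F_{\mathcal A}\,1\{\text{list}=\mathcal A\},$$
where $F_{\mathcal A}$ is the follow-up run with input $\mathcal A$. Let $K_{\mathcal A}$ be the set it reads. By Eq. (A7), lists longer than $r^5$ have probability at most $e^{-r^4}$. Their contribution is at most $e^{-r^3}$. At most $e^{r^6}$ lists remain.

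For each list, expand the form as $\sum_Ua_U$. Here $U$ is the set of frequencies outside $K_{\mathcal A}$ that occur in a term, so $|U|\le d$. There are at most $(2d+1)^d$ ways to place indices from $U$ in the slots. Apply Lemma 1 to the remaining slots, taking a union bound over lists and fixed indices. Also bound all coordinates of the $\xi^i$ by $r^7$. We obtain $|a_U|\le r^{Cd}$ simultaneously, except with probability $e^{-r^9}$. The exceptional contribution to the sums below is at most $e^{-r^3}$, by the Cauchy–Schwarz inequality.

Let $Y=(Y^i)$ and let $Y'$ be an independent copy. For $U'\subset U$, let $Y^{U'}$ be obtained by taking the frequencies in $U'$ from $Y'$. Given the observations of $F_{\mathcal A}$, the term $a_U$ has mean zero in the variables at each frequency of $U$. Without changing the expectation, we may thus replace $1\{\text{list}=\mathcal A\}$ by
$$\sum_{U'\subset U}(-1)^{|U'|}\,1\{\text{list}(Y^{U'})=\mathcal A\}.$$
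This sum vanishes unless each frequency of $U$ belongs to a trial that fires for some $Y^{U'}$. Call such a set $U$ *active*.

Activity is unchanged by exchanging $Y$ and $Y'$ at frequencies in $U$. So is $F_{\mathcal A}$, when $U\cap K_{\mathcal A}=\emptyset$. Taking absolute values and summing over $\mathcal A$ therefore bounds the derivative by
$$r^{Cd}\,\mathbb E\big[F\cdot\#\{U\text{ active}:|U|\le d\}\big]+2e^{-r^3}.$$

To count active sets, let $\mathcal Z$ contain each frequency independently with probability $1/h$. Let $V$ be the union of the frequency sets of trials that fire for some $Y^{U'}$ with $U'\subset\mathcal Z$. An active subset of $\mathcal Z$ lies in $V$. The count is therefore at most $h^d\,\mathbb E_{\mathcal Z}(1+|V|)^d$.

A trial contributes to $V$ with at most $(1+1/h)^h\le e$ times its firing probability, and these events are independent for disjoint trials. By Eq. (A7), $|V|\le r^6$ except with probability $e^{-r^4}$. Since $|V|\le M$ always, the bound for nearly nominal laws follows.

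For Eq. (A8), expand $P$ in powers of $u_0$ and integrate by parts in $G_0$. On $|G_0|\le r^2$, the resulting Hermite factors are at most $r^{Cd}$, and the bound just proved applies conditionally. The complement contributes at most $e^{Cr^2-r^4/4}$.

Finally, move $(\delta_1,\delta_2)$ linearly from $(0,0)$ to its value given $G_0$. Along this path, $\mathbb EF$ is differentiated by the operator whose symbol on the planes is
$$\delta_1\langle\mathbb EX,u\rangle+\delta_2\sum_{k\ge1}u_ku_{-k}.$$
Both terms have norm at most $r^C\rho^{-1/2}$. Gronwall's inequality and averaging over $G_0$ prove the last assertion, since $e^{-r}\le\alpha/N$. ∎

### A.6. Reduction of the Scan

Let $F$ be the outcome in the theorem. It need not be a tree, since the scan may involve every frequency. We approximate it by a sum of trees.

Order the trials. A *leader* is a firing trial that overlaps no earlier firing trial. Being a leader depends on at most $h^3$ powers, and distinct leaders have disjoint frequency sets. Every firing trial is connected to a leader through overlapping firing trials.

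Put $q=\Theta^3$. For a set $\mathcal B$ of at most $q$ trials, define a tree $\widetilde F_{\mathcal B}$ as follows. It explores the firing trials connected to $\mathcal B$, and returns $0$ as soon as it finds more than $qh^2$. Otherwise it runs the follow-up on the list found. Set
$$F^\circ=\sum_{|\mathcal A|\le q}\ \sum_{\mathcal B\subset\mathcal A}(-1)^{|\mathcal A\setminus\mathcal B|}\,1\{\text{all trials in }\mathcal A\text{ are leaders}\}\,\widetilde F_{\mathcal B}. \tag{A9}$$
There are at most $e^{\Theta^5}$ terms. Up to sign, each is an outcome of a search with no scan and at most $m+r$ reads.

Let $Z$ count the sets of $q+1$ disjoint firing trials. We claim that
$$|F-F^\circ|\le4^{q+1}Z. \tag{A10}$$
If there are at most $q$ leaders, inclusion–exclusion gives $F^\circ=\widetilde F_{\text{leaders}}$. This equals $F$ unless the list is longer than $qh^2$, in which case $Z\ge1$. If there are $n>q$ leaders, then
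$$|F^\circ|\le\sum_{i\le q}2^i\binom ni\le3^{q+1}\binom n{q+1}\le3^{q+1}Z.$$
This proves Eq. (A10).

Conditioning on $G_0$ and using Eq. (A7) gives $\mathbb E_0[4^{q+1}Z]\le e^{-q}$. It also shows that the $\mathbb E_0$ expectations of the unsigned terms in Eq. (A9) sum to at most $e^{5\Theta}$.

For a bounded function $F'$, let $\mathcal G(F')=\sum_{d\le10\Theta}\ell_0(\mathcal E_d)$, with $\ell_0$ formed from $F'$. If $F'$ is an outcome of a search with no scan and at most $m+r$ reads, Lemmas 4 and 5 give
$$|\mathbb EF'(S)-\mathcal G(F')|\le e^{-10\Theta}\,\mathbb E_0F'+2e^{-r},\qquad\mathbb EF'(S)\le2\,\mathbb E_0F'+2e^{-r}.$$
Apply the first estimate to the terms of Eq. (A9). Apply the second to the at most $e^{\Theta^5}$ indicators that make up $Z$. With Eq. (A10), this yields
$$|p-\mathcal G(F^\circ)|\le e^{-4\Theta}.$$

Gaussian integration by parts writes $\mathcal G(F')=\mathbb E_0[F'\mathcal H]$ for a fixed polynomial $\mathcal H$ of degree at most $10\Theta$. Both its $L^2$ norm and its supremum on the cube $[-r,r]^{1+2M}$ are at most $(Mr^C)^{10\Theta}\le e^{C\Theta^2}$. Use Eq. (A10) on this cube and the Cauchy–Schwarz inequality outside it. Then
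$$|\mathcal G(F)-\mathcal G(F^\circ)|\le e^{C\Theta^2}\left(e^{-q}+e^{2\Theta^5-r}\right)\le e^{-4\Theta}.$$

Lastly, Lemma 5 applied to the full search gives
$$|\mathcal G(F)-\alpha|\le|\mathbb E_0F-\alpha|+(\mathbb E_0F+e^{-r})\sum_{d=1}^{10\Theta}r^{Cd}\varepsilon_d\le r^C\rho^{-1/2}\alpha.$$
Since $e^{-\Theta}\le\alpha/N$, the last three displays imply $|p-\alpha|\le r^C\rho^{-1/2}\alpha$. This proves the theorem. ∎
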